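# Super-Samples from Finitely Many Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Herding was kernelized because finitely many features seemed unable to determine a distribution on a continuous space. We show that they can. In dimension $d$, there are $d+1$ features that make ordinary herding converge to a prescribed density, from every initial weight and however ties are broken. No $d$ piecewise smooth features can do this. For smooth positive densities on the torus, the error is $\mathcal O(1/T)$ uniformly over the unit ball of an infinite-dimensional Sobolev space. On the line, two features produce a Gaussian with the optimal Kolmogorov error $\mathcal O(\log T/T)$.

## 1 INTRODUCTION

Herding is a deterministic map on weight vectors whose output matches prescribed feature averages [Welling, 2009]. On a continuous space, finitely many averages leave the distribution almost free, and the samples can degenerate. Chen, Welling and Smola [2010] report that matching a mean and a variance gives two delta peaks rather than a Gaussian. Yamashita et al. [2021] observe periodic output with four polynomial features. Chen, Welling and Smola attribute the failure to the finiteness of the feature set, and this is their reason for introducing kernels.

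We ask whether finiteness is really the obstacle. *How many features does herding need in order to sample a continuous distribution exactly?* Counting moment constraints suggests infinitely many. But herding is also a dynamical system, and its attractor could decide what the moments leave open.

Our main result is that the answer in dimension $d$ is $d+1$. The samples moreover attain the rate $\mathcal O(1/T)$ on a whole infinite-dimensional Hilbert space. Existing $\mathcal O(1/T)$ bounds for herding cover the finite-dimensional span of the features [Bach et al., 2012, Grünewälder, 2022]. For continuous kernels of infinite rank on compact domains, the hypothesis behind those bounds never holds [Bach et al., 2012], and the general guarantee is $\mathcal O(1/\sqrt T)$. Kernel thinning, a different and randomized algorithm, reaches $1/T$ up to logarithms [Dwivedi and Mackey, 2024].

The closest precedents are discrete. Herding one binary variable is a circle rotation [Welling and Chen, 2010], and the analogous map on a simplex projects to a torus translation [Adler et al., 2014]. Bornn et al. [2013] use such a translation to show that herding independent binary variables with rationally independent means recovers their joint law. We also use a translation, together with its classical equidistribution bounds. The new difficulty is that a sample which varies continuously with the weight feeds back into the weight and distorts the translation. We make this distortion cancel exactly over each cycle of updates, and then show that every orbit is attracted to the result.

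## 2 HERDING WITH FINITELY MANY FEATURES

### 2.1 Herding

Given a distribution $p$ on $\mathcal X$ and a bounded map $\phi:\mathcal X\to\mathbb R^M$ with mean $\mu_p$, herding iterates

$$x_{t+1}\in\operatorname*{argmax}_{x\in\mathcal X}\langle w_t,\phi(x)\rangle,\qquad w_{t+1}=w_t+\mu_p-\phi(x_{t+1}).\tag{1}$$

A *run* is any solution of (1), with arbitrary $w_0$ and arbitrary choices among ties. We seek guarantees for every run. (If we could break ties as we liked, a constant feature would generate any sequence.)

Our features have jumps, so we maximize over the closure of the graph of $\phi$: at a discontinuity, any limiting feature vector may be used. Section 3.2 shows that the discrepancy bounds do not need this convention.

Write $\hat p_T$ for the empirical measure of the first $T$ samples. On the unit cube, let $D_T$ be the supremum of $|\hat p_T(B)-\operatorname{vol}B|$ over axis-parallel boxes $B$. Let $H^\sigma$ be the periodic Sobolev space of order $\sigma$.

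**Proposition 1** *Let $p$ be uniform on $[0,1]^d$. There is a bounded map $\phi:[0,1]^d\to\mathbb R^{d+1}$, real analytic on each box of a finite partition except at finitely many points, such that every run satisfies the following.*

*(a) For every $\sigma>d$, we have $\sup_{\|f\|_{H^\sigma}\le1}|\mathbb E_pf-\mathbb E_{\hat p_T}f|=\mathcal O(1/T)$.*

*(b) For every $\epsilon>0$, we have $D_T=\mathcal O(T^{-1+\epsilon})$. If $d=1$, then $D_T=\mathcal O(\log T/T)$.*

The constants may depend on the run. Other targets are treated in Section 3. Before the proof, we note that no feature can be spared.

**Proposition 2** *Suppose that $M\le d$, that $\phi$ is $C^1$ on a nonempty open set $U\subset\mathbb R^d$ inside the support of $p$, and that the maxima in (1) are attained. Then from every $w_0$ there is a run that never visits a certain open set of positive probability.*

**Proof** Shrink $U$ so that $U\ne\mathcal X$ and $D\phi$ has constant rank on $U$. If the rank is $M$, then $\phi(U)$ is open, so no point of $U$ is a maximizer for $w\neq0$. When $w=0$ we choose a point outside $U$.

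Otherwise the rank is less than $d$. By the constant rank theorem, $\phi$ is independent of one coordinate in a suitable chart. A small coordinate cube then has a disjoint translate with the same features, and we break ties in favor of the translate. ■

### 2.2 The Feature Map

We start from a periodic orbit of weights and thicken each of its points to a $d$-dimensional surface of size $\kappa$. The parameters below are fixed in the order $\eta,L,\varepsilon,\delta,\kappa$. Positive constants $c,C$ may depend on all choices up to $L$, but not on $\varepsilon,\delta,\kappa$.

**A periodic orbit.** Let $n=2d+3$. The *phase* $j\in\{0,\dots,n-1\}$ is read modulo $n$ and will count down. We call the first two coordinates of a weight $u$ and $a$. A pair denotes a vector of $\mathbb R^{d+1}$ whose other coordinates vanish. With $h=(n-1)(n-2)/2$, put

$$\zeta_0=(-2h,h),\qquad\zeta_1=0,\qquad\zeta_{i+1}=\zeta_i+\big(\tfrac1{2i},-1\big)\quad(1\le i\le n-2).$$

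The inner product of $(2j-1,1)$ with $\zeta_i$ is uniquely maximized at $i=j$. Indeed, for $j=0$ only $\zeta_0$ gives a positive value. For $j\ge1$ the value at $\zeta_0$ is negative, and the increment from $i\ge1$ to $i+1$ has the sign of $2j-1-2i$.

The second coordinates of the $\zeta_i$ sum to zero. Hence

$$b_+=(2,0),\qquad b_-=-(n-1)b_+-\eta\textstyle\sum_i\zeta_i$$

both lie on the $u$-axis. Set $b_0=b_-$, and $b_j=b_+$ for $j\ne0$. Define, consistently modulo $n$,

$$P_0=(-1,1),\qquad P_j-P_{j-1}=b_j+\eta\zeta_j.$$

Then $P_1=(1,1)$ and $P_j=(2j-1,1)+\mathcal O(\eta)$. For $j\ge2$, the first coordinate of $P_j$ is at least $3$ and the second lies in $[1-\eta h,1]$. For small $\eta>0$, the $P_j$ are pairwise nonparallel, $|\eta\zeta_j|\le\frac12$, the first coordinate of $b_-$ is below $-2$, and

$$2\langle P_j,\zeta_i-\zeta_j\rangle+\eta|\zeta_i-\zeta_j|^2<0\qquad(i\ne j).\tag{2}$$

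**Tangent directions.** Write $(u,a)^\perp=(a,-u)$. We need planar vectors $v_j$ and numbers $\rho_j$ with

$$v_{n-1}=(1,1),\quad v_0=(2,2),\quad v_{j-1}=v_j-\rho_jP_j^\perp,\quad\rho_j\langle v_j,P_j^\perp\rangle>0.\tag{3}$$

At $\eta=0$, take $(\rho_3,\rho_2,\rho_1,\rho_0)=(-1,3,-3,1)$ and all other $\rho_j=0$. Then $v_3=(1,1)$, $v_2=(2,-4)$, $v_1=(-1,5)$ and $v_0=(2,2)$. The four corresponding products in (3) are $4,42,18,4$.

For $j\ge4$ we have $\langle v_j,P_j^\perp\rangle=2-2j<0$. Give these $\rho_j$ small negative values, take $\eta>0$ small, and adjust $\rho_1,\rho_2$ slightly to restore $\sum_j\rho_jP_j^\perp=0$. This gives (3).

Let $A_j$ be the $(d+1)\times d$ matrix whose first column is $v_j/\sqrt2$ and whose $l$th column, for $l\ge2$, is $m_{j,l}$ times the $(l+1)$st unit vector. We take $m_{0,l}=2$ and $m_{n-1,l}=1$. The other $m_{j,l}$, to be chosen shortly, have sign $(-1)^j$. Then

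$$P_j^\top(A_j-A_{j-1})=0,\qquad H_j:=A_j^\top(A_j-A_{j-1})\ \text{ is diagonal and positive definite}.\tag{4}$$

By (4), the square matrix $(P_j,A_j)$ is invertible. Put $E=A_{n-1}$. Its columns are an orthonormal basis of the hyperplane orthogonal to $P_0$, which contains $P_1$. Also $A_0=2E$, so $H_0$ is twice the identity.

**Surfaces.** The next lemma turns this first-order picture into an exact one.

**Lemma 3** *For suitable $m_{j,l}$ there are analytic maps $\gamma_j$ from a neighborhood of $0\in\mathbb R^d$ to $\mathbb R^{d+1}$, with $\gamma_j(0)=P_j$ and $D\gamma_j(0)=A_j$, such that*

$$\langle\gamma_j,\,d\gamma_j-d\gamma_{j-1}\rangle=0\quad\text{for all }j.\tag{5}$$

*Moreover $\gamma_{n-1}(s)=P_{n-1}+Es$, and $\gamma_0(s)$ is a positive multiple of $P_0+2Es$.*

**Proof** With $X=P_0+2Es$, set $\gamma_0=X/2+X/(\sqrt2|X|)$. This has the required value and derivative at $0$. Since $\gamma_0-\gamma_{n-1}$ equals $X/(\sqrt2|X|)$ plus a constant, (5) holds for $j=0$.

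For the other phases we use the following case of the Cartan–Kähler theorem [Bryant et al., 1991, Ch. III, §§1–2].

> Let $\omega_1,\dots,\omega_q$ be analytic one-forms, and let $V$ be a $d$-dimensional tangent plane at a point, on which all $\omega_j$ and $d\omega_j$ vanish. Suppose there are $y_1,\dots,y_{d-1}\in V$ for which the $qd$ linear forms $\omega_j$ and $d\omega_j(y_i,\cdot)$ are independent. Then $V$ is tangent to an analytic $d$-manifold on which all $\omega_j$ vanish.

In the terminology of that book, the polar equations have maximal rank along a flag, so $V$ is an ordinary integral element.

Work in the space with coordinates $(s,\gamma_1,\dots,\gamma_{n-2})$, at the point $(0,P_1,\dots,P_{n-2})$. For $1\le j\le n-1$, let $\omega_j$ be the left side of (5). Let $V$ be the plane $d\gamma_j=A_j\,ds$. The forms $\omega_j$ vanish on $V$ by (4), and the $d\omega_j$ vanish because $A_j^\top A_{j-1}$ is symmetric. Take the $y_i$ to lie over a basis of $\mathbf 1^\perp\subset\mathbb R^d$, where $\mathbf 1=(1,\dots,1)$.

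It suffices to prove independence on tangent vectors $(0,z_1,\dots,z_{n-2})$. With $z_0=z_{n-1}=0$, the common kernel of the forms is given by

$$\langle P_j,z_{j-1}\rangle=\langle P_j,z_j\rangle,\qquad\langle A_j\theta,z_{j-1}\rangle=\langle A_{j-1}\theta,z_j\rangle\quad(\theta\perp\mathbf 1).$$

Define $J_j$ by $J_jP_j=P_j$ and $J_jA_j=A_{j-1}$. Define $N_j$ by $\langle P_j,N_j\rangle=0$ and $A_j^\top N_j=\mathbf 1$. The equations with index $j$ say exactly that $z_{j-1}=J_jz_j+t_jN_j$ for some real $t_j$. The kernel is therefore isomorphic to that of the $(d+1)\times(n-1)$ matrix with columns $J_1\cdots J_{j-1}N_j$.

The first two rows of this matrix do not involve the $m_{j,l}$. They are independent, because the planar parts of the first two columns are nonzero multiples of $P_1^\perp$ and of $J_1P_2^\perp\in P_2^\perp+\mathbb RP_1^\perp$.

For $l\ge2$, row $l+1$ has entries $2/(m_{j-1,l}m_{j,l})$. These are multiples of distinct Laurent monomials in $m_{1,l},\dots,m_{n-2,l}$, so the possible rows span $\mathbb R^{n-1}$. Choosing the rows one at a time, we obtain rank $d+1$.

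The kernel then has dimension $n-d-2=(n-2)(d+1)-(n-1)d$, so the $(n-1)d$ forms are independent. The resulting manifold is a graph over $s$, and this gives the $\gamma_j$. ■

**The feature vectors.** Let $\alpha_l=2^{l/(d+1)}-1$ and $I=\prod_{l=1}^d[\alpha_l-1,\alpha_l]$. Call $\chi\in\{0,1\}^d$ *admissible* for $\theta\in I$ if $\chi_l=1$ whenever $\theta_l>0$ and $\chi_l=0$ whenever $\theta_l<0$. In that case $\theta+\alpha-\chi\in I$.

Put $c_j=\gamma_j-\gamma_{j-1}-(P_j-P_{j-1})$. The $j$th *patch* consists of the points

$$c_j(\kappa\theta)\quad(j\ne0),\qquad c_0(\kappa\theta)+\kappa E(\chi-\alpha)\quad(j=0),$$

with $\theta\in I$ and $\chi$ admissible. Differentiating (5) shows that $\langle P_j,c_j(\cdot)\rangle$ has Hessian $-H_j$ at $0$. Thus each patch point $\xi$ satisfies

$$\xi=\kappa g+\mathcal O(\kappa^2),\qquad\langle P_j,\xi\rangle=-\kappa^2\Lambda_j(g)+\mathcal O(\kappa^3).\tag{6}$$

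For $j\ne0$, here $g=(A_j-A_{j-1})\theta$ and $\Lambda_j(g)=\frac12\theta^\top H_j\theta$. For $j=0$, we have $g=E(\theta+\chi-\alpha)$ and $\Lambda_0(g)=|\theta|^2$.

Let $S_j$ be the set of these $g$. We enlarge it to a compact set $G_j$, still orthogonal to $P_j$.

- For $j\ge2$, let $G_j=S_j$.
- For $j=1$, allow $\theta_1\in[-L,L]$ and keep the formula for $\Lambda_1$.
- For $j=0$, take all $Eq$ with $q_l\in[-L,L]\setminus(-\alpha_l,1-\alpha_l)$, and extend $\Lambda_0$ by
$$\Lambda_0(Eq)=\sum_l\Big(\operatorname{dist}(q_l,[-\alpha_l,1-\alpha_l])^2-\tfrac12\operatorname{dist}(q_l,[-1,1])^2\Big).$$

Choose a finite set $Z_j\subset G_j\setminus S_j$ such that $S_j\cup Z_j$ is $\delta$-dense in $G_j$. Each $g\in Z_j$ gives a *steering point* $\kappa g-\kappa^2\Lambda_j(g)P_j/|P_j|^2$, which also satisfies (6). Let $K_j$ be the $j$th patch together with these steering points.

Our set $Y$ of feature vectors contains all $b_j+\eta\zeta_j+\xi$ with $\xi\in K_j$. It also contains the same sums with $b_j$ replaced by the other element of $\{b_+,b_-\}$, for $\xi$ in a finite $\kappa^3$-dense subset of $K_j$.

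Finally, cut the cube into $n$ equal slabs along its first coordinate. On slab $j$, let $\phi(x)$ be $b_j+\eta\zeta_j$ plus the patch point with parameters

$$\theta=(nx^{(1)}-j,\,x^{(2)},\dots,x^{(d)})+\alpha-\mathbf 1,\qquad\chi_l=1_{\{\theta_l>0\}}.\tag{7}$$

Redefine $\phi$ at finitely many interior points so that it takes the remaining values in $Y$. The closure of its graph then projects onto $Y$.

For fixed $\theta$, the features of the $n$ slabs telescope to $\kappa E(\chi-\alpha)$. The mean of $\chi$ over $I$ is $\alpha$, so $\mu_p=0$.

### 2.3 Convergence in Weight Space

We follow an arbitrary run through three scales. The first step uses the boundedness argument of Chen, Welling and Smola [2010], followed by a potential in the style of the perceptron proof of Novikoff [1962].

**Lemma 4** *There is $R$, independent of $\delta$ and $\kappa$, with the following property for small $\kappa$. Every run eventually satisfies $|w_t-P_j|\le R\kappa$, where $j$ decreases by one at each step, and the selected feature is $b_j+\eta\zeta_j+\xi$ with $\xi\in K_j$.*

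**Proof** Let $\Pi_j$ be the projection onto the hyperplane orthogonal to $P_j$. The convex hull of $K_j$ contains $0$, and that of $S_j$ contains a neighborhood of $0$ in this hyperplane. Hence

$$\max_{\xi\in K_j}\langle w,\xi\rangle\ge\max\{0,\ c\kappa|\Pi_jw|-C\kappa^2|w|\}.\tag{8}$$

Averaging over $j$ and using $\sum_j(b_j+\eta\zeta_j)=0$, we get $\max_{Y}\langle w,\cdot\rangle\ge c\kappa|w|$. So $|w_{t+1}|^2\le|w_t|^2-2c\kappa|w_t|+C$, and eventually $|w_t|\le C/\kappa$.

Every sum $b_\pm+\eta\zeta_{i'}+\xi'$ with $\xi'\in K_{i'}$ is within $\kappa^3$ of $Y$. From now on, the selected feature $b+\eta\zeta_i+\xi$ therefore satisfies

$$\pm u\ge-C\kappa^2\ \text{ if }b=b_\pm,\qquad\langle w,\eta\zeta_i+\xi\rangle\ge\langle w,\eta\zeta_{i'}+\xi'\rangle-C\kappa^2\ \text{ for all }i',\xi'.\tag{9}$$

Keep a reference phase $j$, initially arbitrary, and put $W=|w-P_j|^2$. If the selected $b$ differs from $b_j$, we *reset* $j$ before the update: to $1$ if $b=b_+$, and to $0$ if $b=b_-$. After the update we decrease $j$ by one.

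With $\Delta=\eta(\zeta_i-\zeta_j)+\xi$, the update subtracts $\Delta$ from $w-P_j$. It changes $W$ by

$$-2\langle w,\Delta\rangle+\big(2\langle P_j,\Delta\rangle+|\Delta|^2\big).\tag{10}$$

By (9), the first term is at most $C\kappa^2$ minus twice the right side of (8). The bracket is at most $C\kappa^2$ if $i=j$, by (6). It is at most $-c$ if $i\ne j$, by (2).

A reset between $0$ and $1$ changes $W$ by at most $-4|u|+C\kappa^2$. A reset from $j\ge2$ to $0$ changes it by

$$2\langle w,P_j-P_0\rangle+2-|P_j|^2\le-8|u|+2\eta h\max(-a,0)-7+C\kappa^2.$$

If $a<0$, apply (9) with $i'=1$ and $\xi'=0$. This bounds the first term of (10) by $2\eta h(a-2u)+C\kappa^2$, which cancels the positive contribution. For either sign of $a$, this kind of reset and its update together lower $W$ by at least $6$.

Thus no step raises $W$ by more than $C\kappa^2$. A step lowers $W$ by a constant if $i\ne j$, if it has a reset from $j\ge2$, or if it has a reset with $|u|\ge\frac12$.

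Consider three consecutive steps with none of these events. Each step changes $u$ by more than $1$, so the second and third steps cannot both have resets. Hence two successive updates have no reset between them. Their errors $w-P_j$ are $e$ and $e+\mathcal O(\kappa)$ for some $e$. Since $|\Pi_je|+|\Pi_{j-1}e|\ge c|e|$, they change $W$ in total by at most $-c\kappa|e|+C\kappa^2$.

Treating the cases $|e|^2\ge W/4$ and $|e|^2<W/4$ separately, we find that any three steps take $W$ to at most

$$W-c\kappa\min(1,\sqrt W)+C\kappa^2.$$

So eventually $W\le R^2\kappa^2$. Then (9) rules out resets. The event $i\neq j$ is also impossible, since it would make $W$ negative. ■

Now write $w=P_j+\kappa y$ with $|y|\le R$. By (6), a point of $K_j$ has score $\kappa^2(\langle y,g\rangle-\Lambda_j(g)+\mathcal O(\kappa))$. Selecting it replaces $y$ by $y-g+\mathcal O(\kappa)$. This leads to the limit system

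$$y\leftarrow y-g,\qquad g\in\operatorname*{argmax}_{g\in G_j}\big(\langle y,g\rangle-\Lambda_j(g)\big).\tag{11}$$

A *round* consists of the phases $n-1,\dots,0$. It is *ideal*, with parameter $\theta\in I$, if at each phase $y=A_j\theta$ and $g$ is a point of $S_j$ with parameter $\theta$. An ideal round ends at $y=E(\theta+\alpha-\chi)$.

**Lemma 5** *At $y=A_j\theta$ with $\theta\in I$, the maximizers in (11) are exactly the points of $S_j$ with parameter $\theta$. Moreover, fix $L$ large. Given $\varepsilon>0$, if $\delta$ and $\kappa$ are small enough, then every sufficiently late block of $d+1$ rounds of a run is within $\varepsilon$, in all its $y$ and $g$, of $d+1$ consecutive ideal rounds.*

**Proof** For $j\ne0$ and $y=A_j\theta$, the objective at parameter $\theta'$ is $\theta^\top H_j\theta'-\frac12\theta'^\top H_j\theta'$. Its unique maximizer is $\theta$.

At phase $0$, the problem separates over the coordinates of $\hat y=E^\top y$. The $l$th summand of $\Lambda_0$ is convex. Its derivative is

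- $2(q_l+\alpha_l)$ on $[-1,-\alpha_l]$,
- $2(q_l+\alpha_l-1)$ on $[1-\alpha_l,1]$,
- $q_l+2\alpha_l-1$ outside $[-1,1]$.

If $\hat y_l=2\theta_l$ with $\theta_l\in[\alpha_l-1,\alpha_l]$, the maximizers are therefore $q_l=\theta_l+\chi_l-\alpha_l$. This proves the first claim. For any other $\hat y_l$, the update sends $\hat y_l$ to $2\alpha_l-1$ or moves it a distance $L$ toward that value. So phase $0$ puts each $\hat y_l$ in $[\alpha_l-1,\alpha_l]$ or moves it by $L$ toward that interval. It leaves $\langle y,P_0\rangle$ unchanged.

At phase $1$, the planar part $g'$ of $g$ is a multiple of $v_1-v_0$, which is parallel to $P_0$ and orthogonal to $v_0$. Its contribution to the objective is $\langle y,g'\rangle-\frac12|g'|^2$. So this phase sets $\langle y,P_0\rangle$ to zero or moves it toward zero by a fixed multiple of $L$.

All other changes to $\hat y$ and $\langle y,P_0\rangle$ during a round are bounded independently of $L$. Take $L$ large enough to dominate them. Then an orbit of (11) starting with $|y|\le R$ reaches $y=E\theta$, with $\theta\in I$, within $k_0=k_0(R)$ rounds. All later rounds are ideal.

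Suppose the second claim failed along a sequence $\delta,\kappa\to0$. Take offending blocks together with the $k_0$ rounds before them, late enough for Lemma 4 to apply. By compactness, a subsequence converges. The limit is an orbit of (11), because $S_j\cup Z_j$ is $\delta$-dense and $\Lambda_j$ is continuous. Its last $d+1$ rounds are ideal, a contradiction. ■

**Lemma 6** *For suitable $\varepsilon,\delta,\kappa$, every run eventually selects only patch points. All parameters selected in round $k$ are within $\mathcal O(2^{-k})$ of some $\theta^{(k)}\in I$. There is $\theta^*$ such that*

$$\theta^{(k)}=\theta^*+k\alpha+\mathcal O(2^{-k})\pmod{\mathbb Z^d}.$$

**Proof** *One step.* By the inverse function theorem, a weight $w$ near $P_j$ is a positive multiple of $\gamma_j(s^*)$ for a unique small $s^*$, which depends smoothly on $w$. By (5), the function $s\mapsto\langle w,c_j(s)\rangle$ is critical at $s^*$. Its Hessian is close to $-H_j$.

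Suppose that $w=\gamma_j(\kappa\theta')+r$ with $\theta'\in I$, and that a patch point with parameter $\theta$ is selected. Then $|s^*-\kappa\theta'|\le C|r|$. Let $\theta^0$ be the point of $I$ nearest to $s^*/\kappa$. Optimality gives

$$\langle w,c_j(\kappa\theta)\rangle\ge\langle w,c_j(\kappa\theta^0)\rangle.$$

This also holds for $j=0$. There the coordinates of $E^\top w$ have the signs of those of $\theta^0$ by Lemma 3, so any $\chi$ admissible for $\theta^0$ maximizes $\langle w,E\chi\rangle$.

It follows that $|\kappa\theta-s^*|\le C|\kappa\theta^0-s^*|$. Call $r'=w-\gamma_j(\kappa\theta)$ the *residual* of the step. We have

$$\kappa|\theta-\theta'|+|r'|\le C|r|,\qquad r'\parallel\gamma_j(\kappa\theta)\ \text{ whenever }s^*\in\kappa I.\tag{12}$$

The next weight is exactly $\gamma_{j-1}(\kappa\theta)+r'$, with $\theta$ replaced by $\theta+\alpha-\chi$ if $j=0$.

*Good rounds.* Write $\|\cdot\|_{\mathbb Z}$ for the distance to the nearest integer, and put $\tau=\frac13\min_{1\le i,l\le d}\|i\alpha_l\|_{\mathbb Z}>0$. In $d+1$ consecutive ideal rounds, each coordinate of the parameter comes within $\tau$ of an end of its interval at most once. So one of these parameters is at distance at least $\tau$ from $\partial I$.

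Call a round of the run *good* if it is within $\varepsilon$ of such an ideal round. By Lemma 5, every late block of $d+1$ rounds contains a good round. Fix $\varepsilon$ small compared with $\tau$, and then fix $\delta$ and the sets $Z_j$. A good round selects no steering point, because its ideal vectors $g$ are at distance at least $c\tau$ from $G_j\setminus S_j$.

At phase $1$ of a good round we have $s^*\in\kappa I$. By (12), the selected $\theta$ is at distance at least $\tau/2$ from $\partial I$. The residual $r_1$ has norm at most $C\kappa(\varepsilon+\kappa)$ and is parallel to $P_1+\mathcal O(\kappa)$.

Now $P_1$ lies in the range of $E$, and $D\gamma_0=2E+\mathcal O(\kappa)$ on $\kappa I$. The next weight is therefore

$$\gamma_0(\kappa\theta)+r_1=\gamma_0(\kappa\tilde\theta)+\mathcal O(\kappa|r_1|),\qquad\tilde\theta=\theta+\frac{E^\top r_1}{2\kappa}\in I.$$

Applying (12) with $\theta'=\tilde\theta$, the residual $r_0$ of phase $0$ satisfies

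$$|r_0|\le C\kappa|r_1|\le C\kappa^2.\tag{13}$$

*Between good rounds.* At most $n(d+1)$ steps lead to the end of the next good round. As long as patch points are selected, (12) keeps the residuals $\mathcal O(\kappa^2)$. So $y$ stays within $C\kappa$ of $A_jI$.

By Lemma 5 and compactness, each of the finitely many $g\in Z_j$ loses to the best point of $S_j$ by a positive margin, uniformly over $y\in A_jI$. This margin does not depend on $\kappa$. For small $\kappa$, induction over the steps shows that no steering point is selected again.

By (12) and (13), the residual shrinks by a factor $C\kappa\le2^{-(d+1)}$ between the ends of successive good rounds. It is thus $\mathcal O(2^{-k})$ throughout round $k$. By (12), the parameter changes by $\mathcal O(2^{-k})$ within that round, and by $\alpha-\chi+\mathcal O(2^{-k})$ on passing to the next. Summing these errors proves the lemma. ■

### 2.4 Convergence of Expectations

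**Proof of Proposition 1** Let $\beta^{(k)}=\theta^{(k)}+\mathbf 1-\alpha$. By (7) and Lemma 6, the samples of round $k$ are within $\mathcal O(2^{-k})$ of the points

$$\Big(\frac{j+\beta^{(k)}_1}{n},\ \beta^{(k)}_2,\dots,\beta^{(k)}_d\Big),\qquad 0\le j<n.$$

Moreover $\beta^{(k)}=\beta^*+k\alpha+\mathcal O(2^{-k})$ modulo $\mathbb Z^d$, for some $\beta^*$. The rest of the argument is classical.

(a) For $f$ in the unit ball of $H^\sigma$, put

$$\bar f(\beta)=\frac1n\sum_jf\Big(\frac{j+\beta_1}n,\beta_2,\dots,\beta_d\Big).$$

This function is periodic, with Fourier coefficients $\hat f(n\nu_1,\nu_2,\dots,\nu_d)$. The unit ball is uniformly bounded and uniformly Hölder. Hence the initial steps, the errors $\mathcal O(2^{-k})$ and a final incomplete round contribute $\mathcal O(1)$ in total. Summing a geometric series for each frequency gives

$$T\,|\mathbb E_pf-\mathbb E_{\hat p_T}f|\le\mathcal O(1)+n\sum_{\nu\ne0}\frac{|\hat f(n\nu_1,\nu_2,\dots,\nu_d)|}{2\|\nu\cdot\alpha\|_{\mathbb Z}}.$$

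The numbers $1,\alpha_1,\dots,\alpha_d$ are algebraic integers forming a basis of a field of degree $d+1$. Taking field norms gives $\|\nu\cdot\alpha\|_{\mathbb Z}\ge c|\nu|^{-d}$. So the points $\nu\cdot\alpha$ with $|\nu|\le2^i$ are $c2^{-id}$-separated modulo $1$, and

$$\sum_{0<|\nu|\le2^i}\|\nu\cdot\alpha\|_{\mathbb Z}^{-2}\le C4^{id}.$$

Thus $\sum_{\nu\ne0}|\nu|^{-2\sigma}\|\nu\cdot\alpha\|_{\mathbb Z}^{-2}$ is finite for $\sigma>d$. The Cauchy–Schwarz inequality finishes (a).

(b) If $1,\alpha_1,\dots,\alpha_d$ are algebraic and rationally independent, the first $N$ multiples of $\alpha$ have discrepancy $\mathcal O(N^{-1+\epsilon})$ [Niederreiter, 1972]. For a single quadratic irrational the bound is $\mathcal O(\log N/N)$ [Kuipers and Niederreiter, 1974, Ch. 2].

A shift by $\beta^*$ changes these bounds by at most a constant factor. After the first $\mathcal O(\log N)$ rounds, our perturbations are below $1/N$. Enlarging or shrinking boxes by $1/N$ then gives the same bounds for the samples of each phase, relative to their slab. Summing over the $n$ slabs proves (b). ■

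No sequence improves (a) to $o(1/T)$. That would force $f(x_T)\to\mathbb E_pf$, which cannot hold for both $\cos2\pi x^{(1)}$ and $\sin2\pi x^{(1)}$. The bound in (b) is optimal for $d=1$, since every sequence has $\limsup TD_T/\log T>0$ [Schmidt, 1972].

## 3 Other Target Distributions

### 3.1 Smooth Densities on the Torus

**Corollary 7** *For every positive $C^\infty$ density $p$ on the $d$-torus, there are $d+1$ piecewise smooth features for which every run has error $\mathcal O(1/T)$, uniformly over the unit ball of $H^\sigma$, for each $\sigma>d$. In particular, the maximum mean discrepancy is $\mathcal O(1/T)$ for every $C^\infty$ kernel at once.*

**Proof** By Moser [1965], some smooth diffeomorphism $\Psi$ of the torus carries the uniform measure to $p$. Herd with $\phi\circ\Psi^{-1}$. Its runs are the images under $\Psi$ of the runs in Proposition 1, and composition with $\Psi$ is bounded on $H^\sigma$. The Hilbert space of a smooth kernel embeds continuously in $H^\sigma$. ■

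### 3.2 Gaussians and Their Mixtures

The next statement covers every mixture of nondegenerate Gaussians, with $\Psi^{-1}$ given by the successive conditional distribution functions [Rosenblatt, 1952].

**Corollary 8** *Let $p$ be the image of the uniform measure under a homeomorphism $\Psi:(0,1)^d\to\mathcal X$. There are $d+1$ bounded Borel features for which the maximum in (1) is attained in the ordinary sense. For every ordinary run, $\hat p_T\to p$ weakly, and the points $\Psi^{-1}(x_t)$ satisfy Proposition 1(b). In particular, two features on the line give*

$$\sup_x\big|\hat p_T((-\infty,x])-\Phi(x)\big|=\mathcal O(\log T/T),$$

*where $\Phi$ is the standard normal distribution function.*

**Proof** It suffices to treat the open cube. The closure of the graph of $\phi$ is parametrized by finitely many closed boxes and a finite set. The open cube is partitioned into the same boxes with some faces missing.

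A missing endpoint of an interval can be restored by a bijection. Choose a monotone sequence in the interval, send its first term to the endpoint, and send each later term to its predecessor. Do this coordinatewise in each box. Shift one further monotone sequence, on an axis-parallel line, to make room for the finite set.

We obtain a bijection $\pi$ from the open cube onto the disjoint union of the closed boxes and the finite set. It is the identity almost everywhere. Assign to $x$ the feature vector of $\pi(x)$. The new feature map has mean zero and compact range $Y$, and $\pi$ takes its runs to runs of Proposition 1.

Let $B$ be any box. If exactly one of $x$ and $\pi(x)$ lies in $B$, then $\pi(x)$ lies in one of a bounded number of axis-parallel hyperplanes, because the shifted sequences are monotone. Each such hyperplane contains at most $TD_T$ of the points $\pi(x_t)$. So the discrepancy grows by at most a constant factor. Weak convergence follows. ■

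## 4 DISCUSSION

The number of features limits which moments herding is forced to match, but it does not limit which distribution herding can produce. With $d+1$ weights, the plain update (1) can yield super-samples for infinitely many test functions, without a kernel and without storing past samples. Delta peaks are a property of particular features.

This is a result about what herding can express, not a practical sampler. The features are tailored to $p$ through a transport map, and anyone who has that map could apply quasi-Monte Carlo directly. The proof also uses exact means and exact maximization, and it does not control how the constants grow with $d$.

Two questions remain open. Our features have jumps, and we do not know whether finitely many continuous features can succeed for every run. We also do not know whether one feature map can serve a whole parametric family, with the mean vector selecting the density that herding samples.
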